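\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\mathbf d}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{\bf Well-posedness and ill-posedness of a dynamic elastic bilateral contact problem with friction and wear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
We study a homogeneous isotropic elastic body with positive Lam\'e constants, with inertia and without viscosity, in bilateral contact with a moving foundation. The normal stress obeys the simplified Archard law $-\sigma_\nu=\beta\dot u_\nu$. The tangential stress obeys the local Coulomb law with coefficient $\mu$, sticking included. In two dimensions, on a smooth contact boundary that is closed or is frictionless near its endpoints, we prove global existence, uniqueness and Lipschitz dependence for finite energy data of any size, provided that $\mu$ stays below an explicit threshold $\mu_*(\beta)>0$. For Lipschitz dependence on data that include surface loads, this threshold is asymptotically optimal as $\beta\to\infty$. In three dimensions no such threshold exists: the axial sliding of a circular cylinder is Hadamard unstable for all $\mu>0$ and $\beta>0$.
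\end{minipage}
\end{center}

\section{Introduction}

Friction and wear act together when a deformable body is pressed against a moving rigid surface. A common model combines Coulomb's law with a form of Archard's law \cite{SJK} in which the slip speed is replaced by the speed of the foundation. While contact is maintained, the pressure is then a multiple $\beta\dot u_\nu$ of the normal velocity. A quasistatic viscoelastic problem of this type was analyzed by Chen, Han and Sofonea \cite{CHS}, and a dynamic one by Bartosz \cite{Ba}. Chen, Huang and Xiao \cite{CHX} treated the dynamic problem with friction as a hyperbolic quasi-variational inequality. Their argument requires a Kelvin--Voigt viscosity larger than the Lipschitz constant of the contact functional.

Viscosity is assumed in most of the theory of dynamic friction (see \cite{EJK,MO}), because the elastic energy gives no trace of the velocity on the contact surface. For a purely elastic body, Duvaut and Lions \cite{DL} solved the problem with a prescribed friction bound, which is monotone. For Coulomb friction without inertia we refer to \cite{BI,EJK}. With inertia, the known results mainly concern instabilities and special waves. Renardy \cite{Re} and Martins et al.\ \cite{MGF} found that the sliding of an elastic half-plane on a rigid surface is ill-posed for large friction; see also \cite{Ad,Ng,RR}. We know of no published well-posedness theorem for multidimensional elastodynamics that allows sticking and a friction bound proportional to the local normal stress.

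In this paper we ask whether wear can take the place of viscosity in the model of \cite{CHX}. Let $\kappa\in(0,1/2)$ be the squared ratio of the shear and pressure wave speeds, and measure $\beta$ in units of the shear impedance. We obtain three results.
\begin{itemize}
\item[(i)] In two dimensions, the problem without viscosity has a unique global solution, which is Lipschitz in the data, if $\mu$ stays below a threshold $\mu_*(\beta)>0$ (Theorem \ref{main}). The threshold does not depend on the domain, the data or the time interval. For Poisson's ratio at least $1/4$, it suffices that $\|\mu(1+\beta)\|_{L^\infty}<\kappa$.
\item[(ii)] As $\beta\to\infty$, $\beta\mu_*(\beta)$ tends to an explicit number $z_*$. If $\mu\beta>z_*$, then Lipschitz dependence on the data, surface loads included, fails for a periodic layer (Theorem \ref{sharp}).
\item[(iii)] For a three-dimensional cylinder sliding in a sleeve, Lipschitz dependence fails for all $\mu,\beta>0$, even with the loss of any number of derivatives (Theorem \ref{three}).
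\end{itemize}
In (i) the contact is bilateral, the contact boundary is smooth, $\beta$ is continuous, and $\mu$ vanishes near the endpoints of the contact boundary if it has any. Very slow wear, that is, large $\mu\beta$, is excluded, and (ii) shows that this restriction is not due to the method. The results (ii) and (iii) concern stability and do not assert nonuniqueness.

The mechanism behind (i) is as follows. Wear damps only the normal velocity, whereas the nonmonotone part of friction works on the tangential velocity. In the plane, however, a tangential oscillation of the boundary either radiates energy into the body or forces a comparable normal oscillation. We turn this into a trace estimate by means of symmetrizers in the manner of Kreiss \cite{Kr}. We then solve a variational inequality on the space-time boundary, an idea used by Lebeau and Schatzman \cite{LS} for the scalar wave equation with a unilateral constraint. In three dimensions, grazing shear waves polarized along the boundary escape this alternative.

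Section 2 contains the model, its weak formulation and the definition of the threshold. The results (i), (ii) and (iii) are proved in Sections 3, 4 and 5, respectively.

\section{Preliminaries}

Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^d$ or in $\mathbb T\times\mathbb R^{d-1}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Its boundary consists of disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, of which the first two may be empty. Let $I=[0,T]$ and let $\nu$ be the outer unit normal. The subscripts $\nu$ and $\tau$ denote normal and tangential components. For $d=2$ we regard tangential components as scalars.

We choose units in which the density and the shear modulus equal one. With $\varepsilon(u)=\frac12(\nabla u+\nabla u^{\mathsf T})$, the stress is
$$\sigma(u)=2\varepsilon(u)+(\kappa^{-1}-2)(\dv u)\,\mathrm{Id},\qquad 0<\kappa<1/2.$$
In plane strain, $\kappa\le1/3$ means that Poisson's ratio is at least $1/4$.

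The foundation moves with a time-independent tangential velocity $v^*\in L^2(\Gamma_3)$. In bilateral contact the worn depth is $u_\nu$, and the simplified Archard law says that its rate is $-\sigma_\nu/\beta$. This leads to the following problem.

\begin{problem}\label{P}
Find a displacement $u$ and a friction force $h$ such that
$$\begin{cases}
\ddot u=\operatorname{Div}\sigma(u)+f_0&\text{in }\Omega\times(0,T),\\
u=0&\text{on }\Gamma_1\times(0,T),\\
\sigma\nu=f_2&\text{on }\Gamma_2\times(0,T),\\
-\sigma_\nu=\beta\dot u_\nu,\quad\sigma_\tau=h+g&\text{on }\Gamma_3\times(0,T),\\
|h|\le\mu|\sigma_\nu|,\quad h\cdot(\dot u_\tau-v^*)=-\mu|\sigma_\nu||\dot u_\tau-v^*|&\text{on }\Gamma_3\times(0,T),\\
u(0)=u_0,\quad\dot u(0)=v_0&\text{in }\Omega.
\end{cases}$$
\end{problem}

Here $g$ is a prescribed tangential load, which is zero in the usual model. We suppose that $\mu$ and $g$ vanish outside a compact set $K\subset\Gamma_3$.

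\begin{remark}
In \cite{CHX} the normal law is written $-\sigma_\nu=\beta|\dot u_\nu|$. The two laws agree when the worn depth is nondecreasing. Thus our uniqueness and stability results apply to that law within the class $\dot u_\nu\ge0$. Our existence result is for the signed law, and we do not claim that the pressure keeps its sign.
\end{remark}

Let $H=L^2(\Omega)^d$ and $V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_1\}$, with the $H^1$ norm. Define
$$\langle Au,v\rangle=\int_\Omega\sigma(u):\varepsilon(v),\qquad
\langle Bu,v\rangle=\int_{\Gamma_3}\beta u_\nu v_\nu,\qquad
\langle\iota h,v\rangle=\int_Kh\cdot v_\tau .$$
We combine $f_0$ and $f_2$ into a load $f\in\mathbb F=L^1(I;H)+W^{1,1}(I;V^*)$. The second summand is normed by $\|f(0)\|_{V^*}+\|\dot f\|_{L^1(I;V^*)}$. With $\mathbb L=L^2(K\times I)$, the data are
$$\dd=(u_0,v_0,f,g)\in V\times H\times\mathbb F\times\mathbb L,$$
and $\|\dd\|$ is the product norm. Let $\mathbb X$ be the space of all $u\in C(I;V)\cap C^1(I;H)$ whose traces satisfy $u_\nu\in H^1(I;L^2(\Gamma_3))$ and $u_\tau\in H^1(I;L^2(K))$, with the norm
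$$\|u\|_{\mathbb X}=\max_I\big(\|u\|_V+\|\dot u\|_H\big)+\|\dot u_\nu\|_{L^2(\Gamma_3\times I)}+\|\dot u_\tau\|_{\mathbb L}.$$
Green's formula gives the weak formulation.

\begin{problem}\label{PV}
Find $u\in\mathbb X$ and $h\in\mathbb L$ such that
\begin{equation}\label{lin}
\ddot u+B\dot u+Au=f+\iota(g+h)\ \text{ in }\mathcal D'(0,T;V^*),\qquad u(0)=u_0,\quad\dot u(0)=v_0,
\end{equation}
and, a.e.\ on $K\times I$,
\begin{equation}\label{coul}
|h|\le\mu\beta|\dot u_\nu|,\qquad h\cdot(\dot u_\tau-v^*)=-\mu\beta|\dot u_\nu||\dot u_\tau-v^*|.
\end{equation}
\end{problem}

To define the threshold, we recall the solutions in the half-plane $y>0$, where $\tau=e_x$ and $\nu=-e_y$. Put $\phi=\kappa^{-1}\dv u$ and $\psi=\partial_yu_1-\partial_xu_2$. Then $\operatorname{Div}\sigma(u)=\nabla\phi+(\partial_y\psi,-\partial_x\psi)$. For fields proportional to $e^{\lambda t+i\xi x}$, the equation of motion becomes the following system in $y$:
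\begin{equation}\label{ode}
u_\tau'=\psi-i\xi u_\nu,\quad u_\nu'=i\xi u_\tau-\kappa\phi,\quad
\phi'=i\xi\psi-\lambda^2u_\nu,\quad\psi'=\lambda^2u_\tau-i\xi\phi .
\end{equation}
The traction is
\begin{equation}\label{trac}
\sigma_\tau=2i\xi u_\nu-\psi,\qquad\sigma_\nu=\phi-2i\xi u_\tau .
\end{equation}
Write $\zeta=(\xi,\lambda)$ and $\gamma=\Re\lambda$. For $\gamma>0$ let
$$a=\sqrt{\xi^2+\kappa\lambda^2},\qquad b=\sqrt{\xi^2+\lambda^2},\qquad
q=\frac{\lambda^2}{ab-\xi^2}=\frac{ab+\xi^2}{(1+\kappa)\xi^2+\kappa\lambda^2},$$
with $\Re a,\Re b>0$. These functions extend continuously to $\gamma\ge0$, $\zeta\ne0$. Indeed, $ab<0$ at the zeros of the second denominator of $q$, so the two denominators have no common zero.

Since $\phi''=a^2\phi$ and $\psi''=b^2\psi$, the decaying solutions are given by $\phi'+a\phi=\psi'+b\psi=0$, that is, by
\begin{equation}\label{dec}
\lambda^2u_\nu=a\phi+i\xi\psi,\qquad\lambda^2u_\tau=i\xi\phi-b\psi .
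\end{equation}
Solving for $\phi,\psi$ and putting $v=\lambda u$, we find
\begin{equation}\label{imp}
\begin{gathered}
\sigma_\tau=Z_1v_\tau+Z_0v_\nu,\qquad\sigma_\nu=-Z_0v_\tau+Z_2v_\nu,\\
Z_0=\frac{i\xi(2-q)}\lambda,\qquad Z_1=\frac{qa}\lambda,\qquad Z_2=\frac{qb}\lambda .
\end{gathered}
\end{equation}
We abbreviate \eqref{imp} to $\sigma\nu=\Lambda(\zeta)u$. The matrix $\Lambda$ is continuous for $\gamma\ge0$ and homogeneous of degree one. Integration by parts gives
\begin{equation}\label{flux}
\Re(\sigma\nu\cdot\bar v)|_{y=0}=\gamma\int_0^\infty\big(|v|^2+\sigma(u):\overline{\varepsilon(u)}\big)\,dy\ge0 .
\end{equation}
In particular, $\Re Z_2\ge0$. Under the wear law $\sigma_\nu=-\beta v_\nu$ with constant $\beta>0$, we obtain $v_\nu=nv_\tau$ and $\sigma_\tau=Zv_\tau$, where
$$n=\frac{Z_0}{Z_2+\beta}=\frac{i\xi(2-q)}{qb+\beta\lambda},\qquad Z=Z_1+nZ_0 .$$
The function $n$ is continuous on the hemisphere $\{|\zeta|=1,\gamma\ge0\}$. Hence it is bounded, locally uniformly in $\beta$. We define
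\begin{equation}\label{mustar}
\Psi=2\Re Z-\beta|n|^2,\qquad\Psi_*(\beta)=\inf_{\gamma>0,\ \xi\in\mathbb R}\Psi,\qquad
\mu_*(\beta)=\sqrt{\Psi_*(\beta)/\beta}.
\end{equation}
Note that $\Psi=\beta|n|^2+2\mathcal R\ge0$, where $\mathcal R$ is the flux \eqref{flux} for $(v_\tau,v_\nu)=(1,n)$. The two terms represent wear and radiation.

\section{Existence and uniqueness for Problem \ref{PV} in the plane}

In this section $d=2$, and we make the following assumptions.
\begin{itemize}
\item[\textbf H(1)] $\Gamma_3$ is relatively open in $\partial\Omega$ and of class $C^\infty$.
\item[\textbf H(2)] $\beta$ is continuous on $\Gamma_3$, and $0<\inf\beta\le\sup\beta<\infty$.
\item[\textbf H(3)] $\mu\in L^\infty(\Gamma_3)$ is nonnegative and vanishes outside the compact set $K\subset\Gamma_3$.
\item[\textbf H(4)] $\operatorname{ess\,sup}_{\Gamma_3}\mu/\mu_*(\beta)<1$.
\end{itemize}

\begin{remark}
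If $\Gamma_3$ is a closed curve, as for a bushing on a rotating shaft, we may take $K=\Gamma_3$.
\end{remark}

We first reduce \eqref{mustar} to one real variable and bound it from below.

\begin{lemma}\label{thr}
We have $\Psi_*(\beta)=\inf_{c>0}\Psi(1,ic)$. The function $\mu_*$ is positive and continuous. If $\kappa\le1/3$, then $\mu_*(\beta)\ge\kappa/(1+\beta)$.
\end{lemma}

\begin{proof}
The function $\Psi$ is homogeneous of degree zero, even in $\xi$ and invariant under $\lambda\mapsto\bar\lambda$. Moreover, $\Psi(1,\cdot)$ is nonnegative and superharmonic in $\Re\lambda>0$. The first assertion follows from the minimum principle, in which the boundary points $0$ and $\infty$ may be disregarded. Continuity follows because $\partial_\beta Z=-n^2$ and $\partial_\beta n=-n/(Z_2+\beta)$ are bounded in $\zeta$, locally uniformly in $\beta$.

Now let $\zeta=(1,ic)$. If $0<c\le1$, then $Z_0$ is real and $Z_1,Z_2$ are imaginary, so $\mathcal R=0$. From $ab\le(a^2+b^2)/2$ we get $0<q\le2/(1+\kappa)$. Therefore
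\begin{equation}\label{sub}
\sqrt{\Psi/\beta}=|n|=\frac{2-q}{|qb+i\beta c|}\ge\frac{2-q}{q+\beta}\ge\frac\kappa{1+\beta}.
\end{equation}
If $c>1$, then $b=i\tilde b$ with $\tilde b=\sqrt{c^2-1}$, and \eqref{trac} and \eqref{dec} give
\begin{equation}\label{sup}
cv_\tau=\phi-\tilde b\psi,\qquad cv_\nu=\psi-ia\phi,\qquad
c\Re(\sigma\nu\cdot\bar v)=\tilde b|\psi|^2+(\Im a)|\phi|^2 .
\end{equation}
Take $(v_\tau,v_\nu)=(1,n)$. Then $\Psi\ge\beta|n|^2+2\tilde b|\psi|^2/c$, and $\phi=2/c-\beta n$ by \eqref{trac}. Hence
$$c-2/c=-\beta n-\tilde b\psi,\qquad ia=-n+(1-ia\tilde b)\psi/c .$$
For $c\le\kappa^{-1/2}$ we have $0\le a\le1$ and $|1-ia\tilde b|\le c$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{two}
\Big(c-\frac2c\Big)^2\le\Big(\beta+\frac{c^2}2\Big)\Psi\quad(c>1),\qquad
1-\kappa c^2\le\Big(\frac1\beta+\frac c{2\tilde b}\Big)\Psi\quad(1<c\le\kappa^{-1/2}).
\end{equation}
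The first inequality bounds $\Psi$ from below away from $c=\sqrt2$. The second does so near $c=\sqrt2$, since $\kappa<1/2$. Thus $\mu_*>0$.

Finally let $\kappa\le1/3$. For $3/2\le c^2\le8/3$, the second inequality gives $\beta/\Psi\le9(1+\beta)$. For the other $c>1$ we have $(c-2/c)^2\ge\max(1/6,c^2/16)$, and the first gives $\beta/\Psi\le6\beta^2+8\beta$. Both bounds are at most $(1+\beta)^2/\kappa^2$.
\end{proof}

The next two lemmas transfer \eqref{imp} to a curved boundary. In the variables
$$W=(|\zeta|u_\tau,|\zeta|u_\nu,\phi,\psi)\in\mathbb C^4,$$
system \eqref{ode} reads $W'=\mathcal A(\zeta)W$, where $\mathcal A$ is smooth and homogeneous of degree one. Put $RW=\sigma\nu-\Lambda u$, with $\sigma\nu$ defined by \eqref{trac}. The matrix $R(\zeta)$ is continuous, homogeneous of degree zero and of rank two.

\begin{lemma}\label{sym}
For every $\epsilon>0$ there is a Hermitian matrix $S(\zeta)$, smooth and homogeneous of degree zero on $\{\gamma\ge0,\ \zeta\ne0\}$, such that for all $W\in\mathbb C^4$,
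\begin{equation}\label{S}
2\Re(S\mathcal AW\cdot\bar W)\ge-\epsilon\gamma|W|^2,\qquad
SW\cdot\bar W\ge|RW|^2-\epsilon|\lambda u|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both conditions are convex in $S$. By homogeneity and a partition of unity, it suffices to construct $S$ on the hemisphere near each of its points $\zeta_0=(\xi_0,\lambda_0)$. The left side of the first condition is the derivative of the form $SW\cdot\bar W$ along \eqref{ode}.

Suppose that $\lambda_0=0$. Near $\zeta_0$, the eigenvalues $a,b$ of $\mathcal A$ have real parts close to $1$, and the other eigenvalues are $-a,-b$. The spectral projection $\Pi$ associated with $\{a,b\}$ is smooth, and $\ker\Pi=\ker R$. So $|RW|\le C|\Pi W|$. The form $\int_0^\infty|e^{-y\mathcal A}\Pi W|^2dy$ is smooth in $\zeta$, is comparable with $|\Pi W|^2$, and has derivative $|\Pi W|^2\ge0$. A large multiple of it satisfies \eqref{S}.

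Suppose that $\lambda_0\ne0$. Regard $\phi',\psi'$ as the linear functions of $W$ given by \eqref{ode}, and put
$$N(W)=|\phi'+a\phi|^2+|\psi'+b\psi|^2.$$
Near $\zeta_0$ this form has rank two and the same kernel as $R$. Hence there is a constant $C_0$, depending only on $\zeta_0$, such that near $\zeta_0$
$$|RW|^2\le C_0N(W),\qquad|W|^2\le C_0\big(N(W)+|\lambda u|^2\big).$$
Fix $\delta>0$. If $a(\zeta_0)\ne0$, then $S_\phi=|\phi'+a\phi|^2$ is smooth near $\zeta_0$ and has derivative $2(\Re a)S_\phi\ge0$. If $a(\zeta_0)=0$, then $\Re\lambda_0=0$, and we take instead
$$S_\phi=|\phi'|^2-\Re(a^2)|\phi|^2+\frac{4\gamma}\delta\Re(\phi'\bar\phi).$$
This form is smooth and equals $|\phi'+a\phi|^2$ at $\zeta_0$. Since $|\Im(a^2)|\le2\gamma$, its derivative near $\zeta_0$ is at least
$$\gamma\Big(\frac4\delta|\phi'|^2-4|\phi||\phi'|-\frac4\delta|a|^2|\phi|^2\Big)\ge-2\delta\gamma|\phi|^2 .$$
Define $S_\psi$ in the same way, with $b$ in place of $a$. In a small neighborhood of $\zeta_0$, the form $S_\phi+S_\psi$ is at least $N(W)-\delta|W|^2$, and its derivative is at least $-2\delta\gamma|W|^2$. Thus $2C_0(S_\phi+S_\psi)$ satisfies \eqref{S} if $\delta$ is small.
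\end{proof}

In the following two lemmas functions are complex valued, and
$$\|u\|_\lambda^2=\|\lambda u\|_H^2+\langle Au,\bar u\rangle.$$
By Korn's inequality, $\|u\|_V\le C\|u\|_\lambda$ for $|\lambda|\ge1$. Functions supported in an arc are identified, through arclength, with functions on $\mathbb R$. Functions of $\xi$ act on them as Fourier multipliers.

\begin{lemma}\label{dtn}
Let $\chi$ be smooth and compactly supported in an open arc of $\Gamma_3$, and let $\epsilon>0$. There is $\gamma_0\ge1$ with the following property. If $\gamma\ge\gamma_0$, $\mathbf t\in L^2(\Gamma_3)^2$ and $u\in V$ solves $\lambda^2u+Au=\mathbf t$ in $V^*$, then
$$\|\chi\mathbf t-\Lambda(\chi u)\|_{L^2(\mathbb R)}\le\epsilon\big(\|\lambda\chi u\|_{L^2(\mathbb R)}+\sqrt\gamma\,\|u\|_\lambda\big).$$
\end{lemma}

\begin{proof}
For fixed $\lambda$, the solution $u\in V$ depends continuously on $\mathbf t$. By density and lower semicontinuity we may assume that $\mathbf t$ is smooth. Then $u$ is smooth up to the arc.

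Extend $\tau$ and $\nu$ constantly along the normals. As coordinates, use the distance $y$ to the arc and the arclength $s$ on the parallel curve at distance $y$, measured from a fixed normal. Then
$$\tau\cdot\nabla=\partial_s,\qquad-\nu\cdot\nabla=\partial_y+e(s,y)\partial_s$$
with a smooth real function $e$. Equations \eqref{ode} and \eqref{trac} hold with $\partial_s$ in place of $i\xi$ and $\partial_y+e\partial_s$ in place of the prime, up to curvature terms. These terms are smooth multiples of $u_\tau$ and $u_\nu$.

Multiply $u_\tau,u_\nu,\phi,\psi$ by $\chi(s)\eta(y)$, where $\eta$ has small support and equals $1$ near $0$. Form $W$ from these products, and cut off $e$ outside their support. The commutator $[|\zeta|,e]$ is bounded on $L^2(\mathbb R)$ uniformly in $\lambda$ and $y$, since its Fourier kernel is at most $C|\xi-\xi'||\hat e(\xi-\xi',y)|$. Consequently,
$$\partial_yW+e\,\partial_sW=\mathcal AW+F,\qquad
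\|W\|_{L^2(\mathbb R^2_+)}+\|F\|_{L^2(\mathbb R^2_+)}\le C\|u\|_\lambda .$$

Let $S$ be given by Lemma \ref{sym} with a parameter $\delta$. Since $S$ and $\xi\partial_\xi S$ are bounded, we have
$$|\xi'|\,|S(\xi,\lambda)-S(\xi',\lambda)|\le C_\delta|\xi-\xi'|.$$
The same kernel estimate therefore shows that
$$Se\partial_s+(Se\partial_s)^*=[S,e]\partial_s-(\partial_se)S$$
is bounded on $L^2(\mathbb R)$ uniformly in $\lambda$ and $y$. Integrating $\frac d{dy}(SW,W)_{L^2(\mathbb R)}$ over $y>0$ and using both parts of \eqref{S}, we obtain
$$\|RW(0)\|^2-\delta\|\lambda\chi u\|^2\le(SW(0),W(0))\le(C\delta\gamma+C_\delta)\|u\|_\lambda^2,$$
where $C$ is independent of $\delta$. Finally, $RW(0)$ differs from $\chi\mathbf t-\Lambda(\chi u)$ by a function of norm at most $C\|u\|_{L^2(\Gamma_3)}\le C\|u\|_\lambda$. Choose first $\delta$ small and then $\gamma_0$ large.
\end{proof}

We can now prove the estimate that replaces viscosity.

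\begin{lemma}\label{key}
There are $\gamma_0\ge1$ and $c_0>0$ with the following property. If $\gamma\ge\gamma_0$, $h\in L^2(K)$ and $u\in V$ solves $\lambda^2u+\lambda Bu+Au=\iota h$, then $v=\lambda u$ satisfies
\begin{equation}\label{keyf}
\int_K\beta\big(|v_\nu|^2+\mu^2|v_\tau|^2\big)+c_0\int_K|v|^2\le2\Re\int_Kh\bar v_\tau .
\end{equation}
\end{lemma}

\begin{proof}
Testing the equation with $\bar v$ gives
\begin{equation}\label{en}
\gamma\|u\|_\lambda^2\le\Re\int_Kh\bar v_\tau .
\end{equation}
By \textbf H(2), \textbf H(4) and Lemma \ref{thr}, the function $\Psi_*(\beta)-\beta\mu^2$ has a positive essential lower bound on $\Gamma_3$.

Given $\delta\in(0,1)$, choose real cutoffs $\chi_1,\dots,\chi_J$, each supported in an arc of $\Gamma_3$, with $\sum\chi_j^2=1$ on $K$. We take the arcs so short that, for some value $\beta_j$ of $\beta$,
$$|\beta-\beta_j|+|\Psi_*(\beta)-\Psi_*(\beta_j)|\le\delta\quad\text{on }\operatorname{supp}\chi_j.$$
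Apply Lemma \ref{dtn} to each $\chi_j$, with $\epsilon=\delta/\sqrt J$ and $\mathbf t=(h,-\beta v_\nu)$. Put $w=\chi_jv$ and $\rho_j=\|w\|+\sqrt{\gamma/J}\,\|u\|_\lambda$. For large $\gamma$ we get
$$\chi_jh=Z_1w_\tau+Z_0w_\nu+r_1,\qquad-\beta_jw_\nu=-Z_0w_\tau+Z_2w_\nu+r_2,$$
with $\|r_1\|,\|r_2\|\le2\delta\rho_j$. With $n$ and $Z$ evaluated at $\beta_j$, this means that
$$w_\nu=nw_\tau-(Z_2+\beta_j)^{-1}r_2,\qquad\chi_jh=Zw_\tau+r_1-nr_2 .$$
The multipliers $n$ and $(Z_2+\beta_j)^{-1}$ are uniformly bounded. Hence $\|w_\nu\|\le C\|w_\tau\|+C\delta\rho_j$. Plancherel's theorem and \eqref{mustar} give
\begin{align*}
2\Re\int\chi_j^2h\bar v_\tau&\ge\beta_j\|w_\nu\|^2+\Psi_*(\beta_j)\|w_\tau\|^2-C\delta\rho_j^2\\
&\ge\int\beta\big(|w_\nu|^2+\mu^2|w_\tau|^2\big)+c_1\|w\|^2-C\delta\rho_j^2,
\end{align*}
where $c_1>0$ and $C$ do not depend on $\delta$ or $j$. Sum over $j$ and use \eqref{en}. For small $\delta$ we obtain
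$$(2+C\delta)\Re\int_Kh\bar v_\tau\ge\int_K\beta\big(|v_\nu|^2+\mu^2|v_\tau|^2\big)+\frac{c_1}2\int_K|v|^2 .$$
Since $\beta$ and $\mu$ are bounded, \eqref{keyf} follows for sufficiently small $\delta$.
\end{proof}

We return to real functions of time and fix $\gamma=\gamma_0$. Define
\begin{gather*}
[v,w]_t=\int_0^t\!\!\int_Ke^{-2\gamma s}\,v\cdot w\,d\Gamma\,ds,\qquad
\mathcal Q_t(u)=[\beta\dot u_\nu,\dot u_\nu]_t+[\beta\mu^2\dot u_\tau,\dot u_\tau]_t,\\
E_u=\tfrac12\big(\|\dot u\|_H^2+\langle Au,u\rangle\big),\qquad
\mathcal E_t(u)=e^{-2\gamma t}E_u(t)+\int_0^te^{-2\gamma s}\Big(2\gamma E_u+\int_{\Gamma_3}\beta\dot u_\nu^2\Big)ds .
\end{gather*}
Both $\mathcal Q_t^{1/2}$ and $\mathcal E_t^{1/2}$ are continuous seminorms on $\mathbb X$.

\begin{lemma}\label{linear}
For all data $\dd$ and all $h\in\mathbb L$, the linear problem \eqref{lin} has a unique solution $u\in\mathbb X$. It satisfies $\|u\|_{\mathbb X}\le C(\|\dd\|+\|h\|_{\mathbb L})$ and, for $t\in I$,
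\begin{equation}\label{ent}
\mathcal E_t(u)\le[h,\dot u_\tau]_t+C\|\dd\|\big(\|\dd\|+\|u\|_{\mathbb X}\big).
\end{equation}
If $\dd=0$, then
\begin{equation}\label{keyt}
\mathcal Q_t(u)+c_0[\dot u,\dot u]_t\le2[h,\dot u_\tau]_t=2\mathcal E_t(u).
\end{equation}
\end{lemma}

\begin{proof}
The operators $A$ and $B$ are symmetric and nonnegative, and $A+\mathrm{Id}$ is coercive. For $g=h=0$, the standard energy method gives a unique solution in $C(I;V)\cap C^1(I;H)$. It bounds every term of $\|u\|_{\mathbb X}$ except $\|\dot u_\tau\|_{\mathbb L}$ by $C\|\dd\|$.

Call the data regular if $f,g,h$ are smooth in time, $g(0)=h(0)=0$, $v_0\in V$ and $Au_0+Bv_0-f(0)\in H$. Regular data are dense. Their solutions belong to $C^1(I;V)\cap C^2(I;H)$ and satisfy the energy identity. This identity gives \eqref{ent}, after an integration by parts in the $W^{1,1}(I;V^*)$ part of $f$. It also gives the equality in \eqref{keyt}.

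Let $\dd=0$ and $h\in C_c^\infty((0,t);L^2(K))$, and solve on $(0,\infty)$. The Laplace transform of $u$ satisfies the equation of Lemma \ref{key}. Integrating \eqref{keyf} over $\Re\lambda=\gamma$ gives the inequality in \eqref{keyt}. Taking $t=T$, we obtain $\|\dot u_\tau\|_{\mathbb L}\le C\|h\|_{\mathbb L}$, and then $\|u\|_{\mathbb X}\le C\|h\|_{\mathbb L}$ by the energy identity. By density and causality, this bound and \eqref{keyt} extend to all $h\in\mathbb L$. The load $g$ is treated in the same way.

It remains to bound $\dot u_\tau$ for regular data with $g=h=0$. Let $z$ solve \eqref{lin} with zero data and with $h$ replaced by $k\in C_c^\infty((0,T);L^2(K))$. Differentiating $(\dot u(t),\dot z(T-t))_H-\langle Au(t),z(T-t)\rangle$ and integrating over $I$, we find
$$\int_0^T\!\!\int_Kk(T-t)\dot u_\tau(t)\,d\Gamma\,dt=(v_0,\dot z(T))_H-\langle Au_0,z(T)\rangle+\int_0^T\langle f(t),\dot z(T-t)\rangle\,dt .$$
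The right side is at most $C\|\dd\|\|z\|_{\mathbb X}\le C\|\dd\|\|k\|_{\mathbb L}$. So $\|\dot u_\tau\|_{\mathbb L}\le C\|\dd\|$, and the lemma follows by linearity and density.
\end{proof}

\begin{theorem}\label{main}
Let $d=2$ and assume \textbf H(1)--\textbf H(4). For every $T>0$ and all data $\dd$, Problem \ref{PV} has a unique solution. The solutions corresponding to any two sets of data satisfy
\begin{equation}\label{lip}
\|u_1-u_2\|_{\mathbb X}\le C\|\dd_1-\dd_2\|,
\end{equation}
where $C$ is independent of the data and of $v^*$.
\end{theorem}

\begin{proof}
Fix $\dd$ and let $u^h$ solve \eqref{lin}. By Lemma \ref{linear}, the affine map $h\mapsto\dot u^h_\tau-v^*$ is continuous and monotone on $\mathbb L$ with the inner product $[\cdot,\cdot]_T$. For $\eta\in\mathbb L$, the set
$$\mathcal K_\eta=\{h\in\mathbb L:|h|\le\mu\beta|\eta|\ \text{a.e.}\}$$
is nonempty, bounded, closed and convex. A variational inequality for a continuous monotone map on such a set has a solution \cite[Chapter III]{KS}. So there is $h\in\mathcal K_\eta$ with $[\dot u_\tau^h-v^*,k-h]_T\ge0$ for all $k\in\mathcal K_\eta$. Equivalently,
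$$|h|\le\mu\beta|\eta|,\qquad h(\dot u_\tau^h-v^*)=-\mu\beta|\eta||\dot u_\tau^h-v^*|\quad\text{a.e.}$$

Let $h_1,h_2$ be such solutions for $\eta_1,\eta_2$. Put $U=u^{h_1}-u^{h_2}$ and $\eta=\eta_1-\eta_2$. Then, pointwise,
\begin{equation}\label{pt}
2(h_1-h_2)\dot U_\tau\le2\mu\beta|\eta||\dot U_\tau|\le\beta\eta^2+\beta\mu^2\dot U_\tau^2 .
\end{equation}
Inserting this in \eqref{keyt}, we get
$$\Big(1+\frac{c_0}{\sup\beta}\Big)[\beta\dot U_\nu,\dot U_\nu]_T\le[\beta\eta,\eta]_T .$$
Thus the map $\eta\mapsto\dot u^h_\nu|_K$ is single valued and is a contraction for the norm $[\beta\eta,\eta]_T^{1/2}$. Its fixed point gives a solution of Problem \ref{PV}.

Now let $(u_i,h_i)$ be solutions with data $\dd_i$. Put $U=u_1-u_2$ and $\delta=\|\dd_1-\dd_2\|$. Inequality \eqref{pt} holds with $\eta=\dot U_\nu$, so \eqref{ent} gives
\begin{equation}\label{st}
\mathcal E_t(U)\le\tfrac12\mathcal Q_t(U)+C\delta(\delta+\|U\|_{\mathbb X}).
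\end{equation}
Write $U=U^0+U^1$, where $U^1$ solves \eqref{lin} with zero data and force $h_1-h_2$. Then $\|U^0\|_{\mathbb X}\le C\delta$. By \eqref{keyt}, there is a constant $\theta<1$ such that
$$\mathcal Q_t(U^1)\le2\theta\mathcal E_t(U^1),\qquad\|U^1\|_{\mathbb X}^2\le C\max_t\mathcal E_t(U^1).$$
Let $e=\max_t\mathcal E_t(U)^{1/2}$. The triangle inequality gives $\mathcal Q_t(U)^{1/2}\le\sqrt{2\theta}\,e+C\delta$ and $\|U\|_{\mathbb X}\le C(e+\delta)$. Hence \eqref{st} implies $e^2\le\theta e^2+C\delta(e+\delta)$, so that $e\le C\delta$. This proves \eqref{lip} and the uniqueness of $u$. Equation \eqref{lin} then determines $h$.
\end{proof}

For compatible data, the solution satisfies a hyperbolic quasi-variational inequality of the type considered in \cite{CHX}, with no viscosity operator.

\begin{theorem}
In addition to the assumptions of Theorem \ref{main}, let $g=0$, $f\in H^2(I;V^*)$ and $v_0\in V$. Suppose that some $h_0\in L^2(K)$ satisfies \eqref{coul} with $v_0$ in place of $\dot u$, and that $Au_0+Bv_0-\iota h_0-f(0)\in H$. Then $\dot u\in L^\infty(I;V)$ and $\ddot u\in L^\infty(I;H)$. Moreover, for a.e.\ $t$ and all $v\in V$,
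$$\langle\ddot u+Au-f,v-\dot u\rangle+j(\dot u,v)-j(\dot u,\dot u)\ge0,\qquad
j(w,v)=\int_{\Gamma_3}\beta\big(w_\nu v_\nu+\mu|w_\nu||v_\tau-v^*|\big).$$
\end{theorem}

\begin{proof}
The constant in \eqref{lip} can be taken to be the same on all shorter time intervals. The pair $(u_0+tv_0,h_0)$ solves Problem \ref{PV} with the load $\tilde f=Au_0+tAv_0+Bv_0-\iota h_0$. Since $f(0)-\tilde f(0)\in H$, the $\mathbb F$ norm of $f-\tilde f$ on $[0,\delta]$ is $O(\delta)$. By \eqref{lip},
$$\|u(\delta)-u_0\|_V+\|\dot u(\delta)-v_0\|_H\le C\delta.$$
Now apply \eqref{lip} to $u$ and $u(\cdot+\delta)$. It shows that $(u,\dot u)$ is Lipschitz with values in $V\times H$. Testing \eqref{lin} with $v-\dot u$ and using \eqref{coul} gives the inequality.
\end{proof}

\section{Asymptotic optimality of the friction threshold}

In this section $\mu$, $\beta$ and $v^*$ are constants. Let $z_*>0$ be the minimum of $|Z_0(1,ic)|$ over $c\in(0,1]\cup\{\kappa^{-1/2}\}$. Explicitly,
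$$z_*=\min\left\{\min_{0<c\le1}\Big(\frac2c-\frac c{1-\sqrt{(1-c^2)(1-\kappa c^2)}}\Big),\ \frac{1-2\kappa}{\sqrt\kappa}\right\}.$$
One of the counterexamples below uses a traveling stick-slip wave sustained by the coupling between slip and pressure. This mechanism was described by Weertman \cite{We}.

\begin{theorem}\label{sharp}
{\rm(a)} We have $\beta\mu_*(\beta)\le z_*$, and $\beta\mu_*(\beta)\to z_*$ as $\beta\to\infty$.

{\rm(b)} Let $\Omega=\mathbb T\times(0,1)$, $\Gamma_3=K=\{y=0\}$, $\Gamma_1=\{y=1\}$ and $0<T\le1$. If $\mu\beta>z_*$, then for every $C$ there are solutions $u_1,u_2$ of Problem \ref{PV} such that
$$E_{u_1-u_2}(T)>C\|\dd_1-\dd_2\|^2 .$$
Here the data may differ in the surface load $g$.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{thr}, $(\beta\mu_*)^2=\inf_c\beta\Psi(1,ic)$. For $c\le1$ we have $\beta\Psi=|\beta n|^2\le Z_0^2$. At $c=\kappa^{-1/2}$ we have $Z_1=0$, $Z_2>0$ and $Z_0=-(1-2\kappa)/\sqrt\kappa$, so that
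$$\beta\Psi=\frac{\beta(\beta+2Z_2)}{(\beta+Z_2)^2}Z_0^2\le Z_0^2 .$$
This proves the upper bound.

For the lower bound, take $\beta_k\to\infty$ and $c_k\to c\in[0,\infty]$ along which $\beta\Psi=|\beta n|^2+2\beta\mathcal R$ is bounded. The formula for $|n|$ in \eqref{sub} excludes $c=0$. Hence $n\to0$, $\beta n\to Z_0(1,ic)$ and $\mathcal R\to\Re Z_1(1,ic)$. The last limit must be zero. This excludes $c=\infty$, where $Z_1=1$. If $1<c<\infty$, then \eqref{sup} with $(v_\tau,v_\nu)=(1,0)$ gives successively $\psi=0$, $\phi=c$ and $a=0$. So $c\in(0,1]\cup\{\kappa^{-1/2}\}$, and $\liminf\beta\Psi\ge z_*^2$.

(b) On $\Gamma_3$ write
$$p=-\sigma_\nu,\qquad s=\dot u_\tau-v^*,\qquad r=\sigma_\tau+\mu p .$$
Coulomb's law holds with $g=0$ wherever
\begin{equation}\label{comp}
s\ge0,\qquad0\le r\le2\mu p,\qquad rs=0 .
\end{equation}
Fix a smooth function $\eta(y)$ equal to $1$ near $0$ and to $0$ near $1$. Given constants $\bar p,\bar s,\bar r$, we can choose constant vectors $\mathbf v,\mathbf w$ so that $\bar u=\eta(y)(t\mathbf v+y\mathbf w)$ satisfies the wear law and has $(p,s,r)=(\bar p,\bar s,\bar r)$. For every field below, the body force is defined by the equation of motion.

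Let $w(\xi,\lambda)$ be the half-plane solution \eqref{dec} with boundary velocity $(v_\tau,v_\nu)=(1,n)e^{\lambda t+i\xi x}$. It satisfies the wear law, and its contribution to $r$ is $Ye^{\lambda t+i\xi x}$, where
$$Y=Z+\mu\beta n=Z_1+\frac{Z_0(Z_0+\mu\beta)}{Z_2+\beta}.$$
Since $\mu\beta>z_*$, at least one of the following cases occurs.

\emph{Case 1: $\mu\beta>|Z_0(1,ic)|$ for some $c\in(0,1)$.} At $\zeta=(1,-ic)$ we have $-\mu\beta<Z_0<0$, and $Z_1,Z_2$ are positive multiples of $i$. Hence $\arg Y=\pi(1-\alpha)$ with $0<\alpha<1/2$. The function
$$\Phi(z)=-ie^{i\pi\alpha/2}\Big(\frac{1+z}{1-z}\Big)^\alpha=\sum_{j\ge0}\Phi_jz^j$$
belongs to the Hardy space $H^2$ of the disc. On the unit circle its argument is $-\pi/2$ or $-\pi/2+\pi\alpha$. So $\Re\Phi$ and $\Re(Y\Phi)$ are nonnegative there, and their product is zero. The numbers $\bar s=\Re\Phi_0$ and $\bar r=\Re(Y\Phi_0)$ are both positive.

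For a large $\bar p$ and $N\in\mathbb N$, put
$$u_1=\bar u+\eta\Re\sum_{j\ge1}\Phi_j\,w(jN,-icjN),\qquad
u_2=\bar u-\min(\bar s,\bar r)\,(t-y)^+e_x .$$
The field $u_2$ differs from $\bar u$ by a shear wave, which lowers both $s$ and $r$ by $\min(\bar s,\bar r)$. So it satisfies \eqref{comp}. It is a solution with $g=0$ and with the initial data and body force of $\bar u$. The energy $E_{u_2-\bar u}(T)$ is positive and independent of $\bar p$ and $N$.

The modes in $u_1$ are orthogonal, and the $j$th has energy at most $C|\Phi_j|^2/(jN)$. Hence $u_1\to\bar u$ in $C(I;V)\cap C^1(I;H)$ as $N\to\infty$, and the body forces converge in $L^1(I;H)$. The series for the boundary velocity and traction converge in $L^2$. With $\Phi$ evaluated at $e^{iN(x-ct)}$, they give
$$s=\Re\Phi,\qquad r=\Re(Y\Phi),\qquad p=\bar p+\beta\Re\big(n(\Phi-\Phi_0)\big).$$
Thus \eqref{comp} holds except where $r>2\mu p$, and on that set $\bar p\le C(1+|\Phi|)$. There we put $h=-\mu|p|$ and $g=\sigma_\tau-h$. Elsewhere we put $h=\sigma_\tau$ and $g=0$. Then $u_1$ solves Problem \ref{PV}, and
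$$\|g\|_{\mathbb L}^2\le C\int_{\{|z|=1,\ C(1+|\Phi|)\ge\bar p\}}(1+|\Phi|)^2\,|dz| .$$
The right side is independent of $N$ and tends to zero as $\bar p\to\infty$. So $\|\dd_1-\dd_2\|$ can be made arbitrarily small while $E_{u_1-u_2}(T)$ stays bounded away from zero.

\emph{Case 2: $\mu\beta>(1-2\kappa)/\sqrt\kappa$.} For $c\ge\kappa^{-1/2}$, the function $Y(1,ic)$ is real. It is negative at $c=\kappa^{-1/2}$ and tends to $1$ at infinity. Let $c>\kappa^{-1/2}$ be a zero. By \eqref{sup}, $\mathcal R(1,ic)>0$.

Take $\bar p=\bar s=1$ and $\bar r=0$, so that $u_2=\bar u$ is a solution with $g=0$. For $\lambda=\delta+ic$ with $\delta>0$, put
$$u_1=\bar u+\epsilon\eta\Re w(N,N\lambda),$$
where $\epsilon>0$ is so small that $p$ and $s$ stay positive. This is a solution with $g=\epsilon\Re(Ye^{N\lambda t+iNx})$. As $N\to\infty$, identity \eqref{flux} gives
$$E_{u_1-u_2}(T)=(\mathcal R+o(1))L_N,\qquad\|g\|_{\mathbb L}^2\le|Y|^2L_N,\qquad L_N=\frac{\pi\epsilon^2e^{2N\delta T}}{2N\delta},$$
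with $\mathcal R$ and $Y$ evaluated at $(1,\lambda)$. The differences of the initial data and of the body forces are exponentially small compared with $L_N^{1/2}$. Since $Y\to0$ and $\mathcal R\to\mathcal R(1,ic)>0$ as $\delta\to0$, the assertion follows.
\end{proof}

\section{The three-dimensional contact problem}

We now consider a cylinder sliding in a rigid sleeve. In cylindrical coordinates $(r,\vartheta,z)$, let
$$\Omega=\{r<1,\ z\in\mathbb T\},\qquad\Gamma_3=K=\partial\Omega.$$
Let $\mu$ and $\beta$ be positive constants, let $g=0$, and let $v^*$ be a constant multiple of $e_z$. Let $\bar u$ be any smooth solution with constant pressure $\bar p>0$ and constant slip velocity $\bar se_z$, where $\bar s>0$. As in Section 4, such solutions exist for suitable smooth body forces $\bar f$.

With $M=\mu\bar p/\bar s$, the linearization of Problem \ref{P} at $\bar u$ is $\ddot U=\operatorname{Div}\sigma(U)$ together with
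\begin{equation}\label{bc}
\sigma_{rr}+\beta\dot U_r=0,\qquad\sigma_{r\vartheta}+M\dot U_\vartheta=0,\qquad\sigma_{rz}+\mu\beta\dot U_r=0\qquad\text{on }r=1 .
\end{equation}

Caroli and Velick\'y \cite{CV} observed that a sliding interface can amplify a reflected wave. Ill-posedness caused by rays gliding along a curved boundary is known for the scalar wave equation with general boundary conditions; see Eskin \cite{Es}. Here these two effects combine, however small the friction is.

\begin{theorem}\label{three}
For all $\mu,\beta,\bar p,\bar s>0$, the following statements hold.

{\rm(a)} There is $c_0>0$ such that, for all large integers $m$, the linearized problem has a smooth nonzero solution $e^{\lambda_mt}U_m$ with $|\lambda_m|\le2m$ and $\Re\lambda_m\ge c_0m^{1/3}$.

{\rm(b)} For all $T>0$, $N\in\mathbb N$ and $C>0$, Problem \ref{P} with $g=0$ has a smooth solution $u$, with body force $f$, such that
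$$\|(u-\bar u)(T)\|_H>C\big(\|(u-\bar u)(0)\|_{H^N(\Omega)}+\|\partial_t(u-\bar u)(0)\|_{H^N(\Omega)}+\|f-\bar f\|_{H^N(\Omega\times I)}\big).$$
This solution can be taken arbitrarily close to $\bar u$ in $C^N(\overline\Omega\times I)$, with positive pressure and nonzero slip.
\end{theorem}

\begin{proof}
(a) Let $\Ai$ be the Airy function and put $G(\varsigma)=\Ai'(-\varsigma)/\Ai(-\varsigma)$. Let $\varsigma_1>0$ be the first zero of $G$. Since $G'=\varsigma+G^2$, we have $G'(\varsigma_1)=\varsigma_1$. Below, $\varsigma$ ranges over a small complex disc around $\varsigma_1$, and $\theta\in\mathbb R$ will be fixed later. Put
\begin{gather*}
\delta=m^{-1/3},\qquad k=\lfloor\theta m^{2/3}\rfloor,\qquad\omega_2=m+\varsigma(m/2)^{1/3},\\
\omega=\sqrt{\omega_2^2+k^2},\qquad\omega_1=\sqrt{\kappa\omega^2-k^2},\qquad\lambda=i\omega .
\end{gather*}
Then $k/m=\theta\delta+O(\delta^3)$ and
\begin{equation}\label{om}
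\omega/m=1+(2^{-1/3}\varsigma+\theta^2/2)\delta^2+O(\delta^4).
\end{equation}
In terms of the Bessel function $J_m$, define for $l=1,2$
$$\Phi_l=\frac{J_m(\omega_lr)}{J_m(\omega_l)}e^{im\vartheta+ikz},\qquad
\alpha_l=\frac{\omega_lJ_m'(\omega_l)}{mJ_m(\omega_l)} .$$
The uniform expansions of $J_m$ and $J_m'$ for large order \cite[\S\S10.19(iii), 10.20]{NIST} show that the denominators do not vanish for large $m$, and that, uniformly in $\varsigma$,
\begin{equation}\label{bes}
\alpha_1\to a_0:=\sqrt{1-\kappa},\qquad\alpha_2/\delta\to-2^{1/3}G(\varsigma).
\end{equation}
Since $\Delta\Phi_1=\kappa\lambda^2\Phi_1$ and $\Delta\Phi_2=\lambda^2\Phi_2$, the smooth fields
$$U^1=m^{-1}\nabla\Phi_1,\qquad U^2=m^{-1}\curl(\Phi_2e_z),\qquad U^3=m^{-2}\curl\curl(\Phi_2e_z)$$
solve $\lambda^2U=\operatorname{Div}\sigma(U)$. On $r=1$ their tractions are given by
\begin{gather*}
\sigma_{rr}=\kappa^{-1}\dv U-2(U_r+imU_\vartheta+ikU_z),\\
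\sigma_{r\vartheta}=(\curl U)_z+2(imU_r-U_\vartheta),\qquad\sigma_{rz}=\partial_rU_z+ikU_r .
\end{gather*}
Omitting the factor $e^{im\vartheta+ikz}$ and errors $O(\delta^2)$, we obtain the following boundary values:
$$\begin{array}{c|c|c}
&(U_r,U_\vartheta,U_z)&m^{-1}(\sigma_{rr},\sigma_{r\vartheta},\sigma_{rz})\\\hline
U^1&(\alpha_1,\ i,\ i\theta\delta)&(1,\ 2i\alpha_1,\ 2i\theta\delta\alpha_1)\\
U^2&(i,\ -\alpha_2,\ 0)&(2i\alpha_2,\ -1,\ -\theta\delta)\\
U^3&(0,\ -\theta\delta,\ 1)&(0,\ 0,\ \alpha_2)
\end{array}$$
In particular, the three fields are linearly independent for large $m$.

Insert a linear combination of the fields $e^{\lambda t}U^l$ in \eqref{bc} and divide by $m$. This gives a $3\times3$ matrix that is holomorphic in $\varsigma$. After division of its third column by $\delta$, it converges uniformly, by \eqref{om} and \eqref{bes}, to
$$\begin{pmatrix}
1+i\beta a_0&-\beta&0\\
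2ia_0-M&-1&-iM\theta\\
i\mu\beta a_0&-\mu\beta&-2^{1/3}G(\varsigma)
\end{pmatrix}.$$
The determinant of this limit is $2^{1/3}(1+\beta M-i\beta a_0)G(\varsigma)-i\mu\beta M\theta$. It vanishes exactly when
$$G(\varsigma)=\theta\ell,\qquad\ell=\frac{2^{-1/3}i\mu\beta M}{1+\beta M-i\beta a_0},$$
and $\Im\ell>0$. For small $\theta$ this equation has a simple root $\varsigma_*=\varsigma_1+\theta\ell/\varsigma_1+O(\theta^2)$. Fix $\theta<0$ so small that $\varsigma_*$ lies in the disc and $\Im\varsigma_*<0$. By Hurwitz's theorem, the exact determinants have zeros $\varsigma_m\to\varsigma_*$. These give solutions $e^{\lambda_mt}U_m$, and by \eqref{om},
$$m^{-1/3}\Re\lambda_m\to-2^{-1/3}\Im\varsigma_*>0 .$$

(b) By \eqref{bc}, the elliptic estimate for the traction problem gives, for $j\ge0$,
$$\|U_m\|_{H^{j+2}}\le C_j\big(m^2\|U_m\|_{H^j}+m\|U_m\|_{H^{j+1}}\big).$$
By interpolation and induction, $\|U_m\|_{H^N}\le C_Nm^N\|U_m\|_H$. Let $U=\Re(e^{\lambda_mt}U_m)$. Integration in $\vartheta$ shows that $\|U(T)\|_H=2^{-1/2}e^{T\Re\lambda_m}\|U_m\|_H$. Hence
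\begin{equation}\label{ratio}
\frac{\|U(T)\|_H}{\|U(0)\|_{H^N}+\|\dot U(0)\|_{H^N}}\ge\frac{e^{c_0Tm^{1/3}}}{C_Nm^{N+1}} .
\end{equation}
Fix $m$ so large that the right side exceeds $2C$.

For small $\epsilon$, the field $\bar u+\epsilon U$ satisfies the wear law exactly and has pressure $p>0$ and slip velocity $s\ne0$. By \eqref{bc}, its defect in Coulomb's law,
$$\mathbf k_\epsilon=-\mu p\,s/|s|-\sigma_\tau(\bar u+\epsilon U),$$
is a tangential field of size $O(\epsilon^2)$ in every $C^j$ norm. Extend it constantly in $r$. Take a smooth function $\eta(r)$ equal to $1$ near $r=1$ and to $0$ near $r=0$, and put
$$u=\bar u+\epsilon U+(r-1)\eta(r)\mathbf k_\epsilon .$$
The last term vanishes on $\Gamma_3$ at all times, and its traction there is $\mathbf k_\epsilon$. So $u$ satisfies all the contact conditions with $g=0$. Its body force is $f=\bar f+O(\epsilon^2)$, and $u-\bar u=\epsilon U+O(\epsilon^2)$, both in every $C^j$ norm. The assertion follows from \eqref{ratio} for sufficiently small $\epsilon$.
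\end{proof}

\begin{remark}
All solutions in Theorem \ref{three}(b) have $\dot u_\nu>0$. The theorem therefore holds equally for the law $-\sigma_\nu=\beta|\dot u_\nu|$ of \cite{CHX} and for the unilateral law $-\sigma_\nu=\beta(\dot u_\nu)^+$.
\end{remark}

\end{document}
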